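\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\mbox{$\sup {\rm C}$}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\bq}{\mathbf{q}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{\LARGE \bf Covering the Centralized Optimum by Finitely Many
Solutions of Top-Down Coordination Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Top-down coordination control reduces a decentralized control problem to
local computations, and its result may be smaller than the supremal
controllable sublanguage. We ask when finitely many locally computed
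solutions, all with the same communication structure, together make up this
sublanguage. For regular prefix-closed languages and a hierarchy of groups of
any depth, we decide the question in time polynomial in the numbers of states,
events and supervisors, provided the plant satisfies a consistency condition
on uncontrollable events. The condition follows from the observer property
with output control consistency, and it is void if all events are
controllable. Under the same assumptions, either finitely many finite-state
solutions suffice, or the number needed grows at least logarithmically with
the length of the strings to be covered. The hierarchy is essential. If two
groups overlap without being nested, and supervisors may have private events,
the question is undecidable even when all events are controllable.
\end{abstract}

\section{Introduction}
In decentralized supervisory control~\cite{RW92}, the achievable languages are
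not closed under union. There is usually no most permissive team of local
supervisors, and each team gives up some behavior that a centralized
supervisor would allow. One remedy is communication. Another is to run several
decentralized architectures in parallel~\cite{CK11}.

Komenda and Masopust~\cite{KM14} organize the communication by the top-down
architecture of multilevel coordination control~\cite{KMvS13}. They group the
supervisors, enlarge the alphabets of the group coordinators until the
specification is two-level conditionally decomposable, and over-approximate
the plant by the product of its projections. They note that optimality can be
lost both in the over-approximation and in the distributed computation. Later
work gives sufficient conditions for a single locally computed solution to
equal the centralized optimum~\cite{KM17}. Whether a language is a single
product can be tested in polynomial time for one coordinator~\cite{SCL12}, and
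is PSPACE-complete for arbitrary alphabets~\cite{KM17}.

If one solution is not enough, a finite number might be. Each behavior allowed
by the centralized supervisor would then be allowed by some team from a finite
list, with no enlargement of the coordinator alphabets. We call such a list a
finite cover. To our knowledge, its existence has not been studied.

Finite unions of products are known in language theory~\cite{Dub86}. Berstel,
Boasson and Latteux~\cite{BBL05} decide, for two alphabets and a given $k$,
whether a regular language is a union of $k$ products, and they raise the
question for unbounded $k$. Their factors are arbitrary regular languages,
whereas the language of a supervisor must be prefix-closed and controllable.
This changes the problem. In Section~\ref{sec:beyond} we give a union of two
products that has no finite cover, and we show that the existence of a finite
cover is undecidable for languages given as unions of three products.

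In this paper we show that top-down hierarchies are exactly the patterns of
event sharing for which the existence of a finite cover is decidable. Here
private events are always allowed, and the plant is assumed to be locally
consistent (Definition~\ref{def:lc}). For hierarchies the test takes
polynomial time (Theorem~\ref{main}), and for all other patterns there is no
test (Theorem~\ref{undec}). We first reduce the problem to one condition per
group, and then characterize that condition by three obstructions. The first
obstruction, and its derivation from a regular set of representatives, adapt
the recognizability tests for synchronous relations of~\cite{CCG06,LS19}, in
particular the three-cycle pattern of Bergstr\"a{\ss}er and
Ganardi~\cite{BG23}. The other two come from prefix-closedness and
controllability. That no further obstruction exists follows from a theorem of
Le Sa\"ec, Pin and Weil on finite semigroups~\cite{LPW91}.

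\section{Existential results on finite covers}\label{sec:exist}
We use the standard notions of supervisory control~\cite{CL08}. The event set
is $A$, and $A_u\subseteq A$ consists of the uncontrollable events. A string
is {\em uncontrollable\/} if it lies in $A_u^*$. The prefix closure of $L$ is
$\overline L$. A prefix-closed language $M$ is {\em controllable\/} with
respect to $L$ if $MA_u\cap L\subseteq M$. The projection $P_B$ erases the
events outside $B$.

We are given generators of prefix-closed languages $K\subseteq L\subseteq A^*$,
the specification and the plant. The {\em centralized optimum\/} is the
supremal controllable sublanguage
\[
  N=\supC(K,L,A_u)\,.
\]
Its generator is computable in polynomial time~\cite{CL08}.

There are $n\ge2$ supervisors. The alphabet $B_i$ of supervisor $i$ consists
of its own events and those communicated to it, and $\bigcup_i B_i=A$. We write
$P_i=P_{B_i}$ and $\|_i M_i=\bigcap_i P_i^{-1}(M_i)$. The {\em domain\/} of an
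event is $\dom(a)=\{i\mid a\in B_i\}$.

\begin{definition}[Hierarchy]
A family of sets is {\em laminar\/} if any two members are disjoint or nested.
The alphabets $B_1,\dots,B_n$ form a {\em hierarchy\/} if the family of
domains is laminar. The {\em groups\/} of the hierarchy are the domains, the
singletons, and the {\em root\/} $\{1,\dots,n\}$. A group other than the root
is {\em proper}.
\end{definition}

In the two-level architecture of~\cite{KM14}, $B_i=A_i\cup A_{k_j}$ for
$i\in I_j$, where $A_k\subseteq A_{k_j}\subseteq A_{I_j}\cup A_k$. Every domain
is then a singleton, some $I_j$, or the root. Hierarchies extend this
architecture to any number of levels.

The groups form a tree with fewer than $2n$ nodes. Let $v^+$ be the parent of
a proper group $v$. For every group put
\[
  B_v=\bigcap_{i\in v}B_i\,,\quad
  X_v=\bigcup_{i\in v}B_i\,,\quad
  Y_v=\bigcup_{i\notin v}B_i\,.
\]
A domain that meets both $v$ and its complement contains $v^+$. Hence
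$X_v\cap Y_v=B_{v^+}$ for every proper group $v$.

\begin{problem}[Finite cover problem]\label{prob}
A {\em solution\/} is a language $M=\|_i M_i\subseteq K$, where each
$M_i\subseteq P_i(L)$ is prefix-closed and controllable with respect to
$P_i(L)$. It is {\em finite-state\/} if all $M_i$ are regular. A {\em finite
cover\/} is a finite set of solutions whose union is $N$. Decide whether a
finite cover exists.\hfill$\triangleleft$
\end{problem}

Every solution is controllable with respect to $L$, so it is contained in $N$.
It is the closed-loop language obtained when each supervisor $i$ enforces
$M_i$, where, as in~\cite{KM14}, supervisor $i$ may disable the controllable
events of $B_i$. The procedure of~\cite{KM14}, applied to any two-level
conditionally decomposable sublanguage of $K$, returns a solution in this
sense. If $L=\|_iP_i(L)$, then every closed-loop language within $K$ of such
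local supervisors is a solution.

Our positive results use the following assumption.

\begin{definition}[Local consistency]\label{def:lc}
The plant $L$ is {\em locally consistent\/} if, for all $i$, $s\in L$ and
$u\in B_i\cap A_u$ with $P_i(s)u\in P_i(L)$, there is an uncontrollable string
$z$ with $sz\in L$ and $P_i(z)=u$.
\end{definition}

By induction, the property extends to uncontrollable strings $u$. If $s\in N$,
then $sz\in N$, since $N$ is controllable.

\begin{rem}
Local consistency is void if $A_u=\emptyset$. It holds if every $P_i$ is an
$L$-observer and output control consistent (OCC) for $L$. Indeed, the observer
property gives a continuation $z$ that ends with $u$ and projects to $u$, and
OCC makes $z$ uncontrollable. If $L$ is a product of languages over the
alphabets $B_i$, it holds with $z=u$ whenever the shared events are
controllable or the factors are mutually controllable.
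\end{rem}

We need the projection lemma of trace theory.

\begin{lem}[\cite{CP85}]\label{proj}
If $P_i(s)=P_i(t)$ for all $i$, then $t$ is obtained from $s$ by repeatedly
swapping adjacent events with disjoint domains.\hfill\QED
\end{lem}

Write $x\sqsubseteq x'$ if $x$ is a prefix of $x'$ followed by an
uncontrollable string. The {\em core\/} $x^\circ$ is $x$ without its longest
uncontrollable suffix. Then $x\sqsubseteq x'$ if and only if $x^\circ$ is a
prefix of $x'^\circ$. The relation $\sqsubseteq$ is transitive and is
preserved by projections.

For a proper group $v$, call strings {\em aligned\/} if they have the same
projection to $X_v\cap Y_v$. Any aligned $x\in X_v^*$ and $y\in Y_v^*$ are the
projections of a common string. Let $D_v=P_{X_v}(N)$.

\begin{definition}[Conflicts and labelings]
A pair $(x,x')\in D_v\times D_v$ is a {\em conflict\/} if there are $s\in N$,
called a {\em witness}, and $t\in A^*\setminus N$ with
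\[
  P_{X_v}(s)=x',\quad P_{X_v}(t)=x,\quad P_{Y_v}(s)=P_{Y_v}(t).
\]
The set of conflicts is $R_v$. A {\em labeling\/} of $v$ is a map $\kappa$
from $D_v$ to the subsets of a finite set such that, for $x,x'\in D_v$,
\begin{enumerate}
\item[(L1)] $x\sqsubseteq x'$ implies $\kappa(x)\subseteq\kappa(x')$,
\item[(L2)] $(x,x')\in R_v$ implies $\kappa(x)\not\subseteq\kappa(x')$.
\end{enumerate}
A map with finitely many values is {\em regular\/} if the preimage of each
value is a regular language.
\end{definition}

The next theorem shows that the groups can be treated separately. No
compatibility between their labelings is required.

\begin{theorem}\label{exist}
Let the alphabets form a hierarchy, and let $L$ be locally consistent. A
finite cover exists if and only if every proper group has a labeling. If all
these labelings are regular, there is a finite cover by finite-state
solutions.
\end{theorem}
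\begin{proof}
Let $M^j=\|_iM_i^j$, $j=1,\dots,r$, be a cover. For $x\in D_v$ put
\begin{equation}\label{kappa}
  \kappa(x)=\{j\mid P_i(x)\notin M_i^j\text{ for some } i\in v\}.
\end{equation}
Prefix-closedness and controllability of the $M_i^j$ give (L1). Let $(x,x')$
be a conflict, with $s$ and $t$ as in the definition, and choose $j$ with
$s\in M^j$. Then $j\notin\kappa(x')$. We have $t\notin M^j$, while
$P_i(t)=P_i(s)\in M_i^j$ for $i\notin v$. Hence $j\in\kappa(x)$, which is
(L2).

Conversely, let $\kappa_v$ be labelings of the proper groups. For $s\in N$,
let $\Lambda(s)$ be the tuple of all labels $\kappa_v(P_{X_v}(s))$. For every
group $v$, including the root, and $w\in B_v^*$, put
\[
  \tau_v(w)=\{\Lambda(s)\mid s\in N,\ P_{B_v}(s)=w\}.
\]
Give $x\in P_i(N)$ the color $\chi_i(x)=(\tau_v(P_{B_v}(x)))_{v\ni i}$. There
are finitely many colors.

{\em Claim.} Let $s\in N$ and $t\in\|_iP_i(N)$. Suppose that for each $i$ there
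is $x_i\in P_i(N)$ with $x_i\sqsubseteq P_i(s)$ and
$\chi_i(x_i)=\chi_i(P_i(t))$. Then $t\in N$.

To prove the claim, write $x_i=P_i(p_i)u_i$, where $p_i$ is a prefix of $s$
and $u_i$ is uncontrollable. In each group $v$ choose a member $i(v)$ for
which $p_{i(v)}$ is longest. Local consistency gives an uncontrollable $z_v$
with
\[
  s_v:=p_{i(v)}z_v\in N\quad\text{and}\quad P_{i(v)}(s_v)=x_{i(v)}.
\]
By the equality of colors for supervisor $i(v)$, we have
$\tau_v(P_{B_v}(s_v))=\tau_v(P_{B_v}(t))$. Hence there is $t_v\in N$ with
\[
  P_{B_v}(t_v)=P_{B_v}(t)\quad\text{and}\quad\Lambda(t_v)=\Lambda(s_v).
\]
Let $v$ be proper. Since $p_{i(v)}$ is a prefix of $p_{i(v^+)}$, we have
$s_v\sqsubseteq s_{v^+}$. By (L1) and the equalities of $\Lambda$,
\[
  \kappa_v(P_{X_v}(t_v))\subseteq\kappa_v(P_{X_v}(t_{v^+})).
\]
The two arguments are aligned, since both project to $P_{B_{v^+}}(t)$. By (L2)
they are not a conflict. So if a string of $N$ has the $X_v$-projection of
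$t_{v^+}$, we may replace this projection by that of $t_v$, keep the
$Y_v$-projection, and obtain a string of $N$ again.

Start with the string $t_v$ of the root, and make this replacement for every
proper group, parents before children. The groups treated between $v^+$ and
$v$ are disjoint from $v$, so they leave the $X_v$-projection unchanged. Each
replacement therefore applies when its turn comes. Likewise, the
$B_i$-projection does not change after $\{i\}$ is treated. We end with a
string $t'\in N$ such that $P_i(t')=P_i(t)$ for all $i$.

If $a$ and $b$ have disjoint domains, then swapping adjacent occurrences of
them changes neither $P_{X_v}$ nor $P_{Y_v}$ for $v=\dom(a)$. By (L2), no pair
$(x,x)$ is a conflict, so the swap preserves $N$. Lemma~\ref{proj} gives
$t\in N$, and the claim is proved.

For $x'\in P_i(N)$ and $s\in N$, define
\begin{align*}
  \Gamma_i(x')&=\{\chi_i(x)\mid x\in P_i(N),\ x\sqsubseteq x'\},\\
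  M_i^s&=\{x'\in P_i(N)\mid\Gamma_i(x')\subseteq\Gamma_i(P_i(s))\}.
\end{align*}
The language $M_i^s$ is prefix-closed. Let $x'\in M_i^s$, $u\in A_u$ and
$x'u\in P_i(L)$. Local consistency gives $x'u\in P_i(N)$, and
$x'u\sqsubseteq x'$ then gives $x'u\in M_i^s$. So $M_i^s$ is controllable. The
product $\|_iM_i^s$ contains $s$, and it is contained in $N$ by the claim. It
depends only on the sets $\Gamma_i(P_i(s))$, so these products form a finite
cover.

If the labelings are regular, then so are $\Lambda$, $\tau_v$, $\chi_i$ and
$\Gamma_i$, by the closure properties of regular languages. Hence the
languages $M_i^s$ are regular.
\end{proof}

\section{Constructive results on finite covers}\label{sec:constr}
We now decide whether a fixed proper group $v$ has a labeling. We drop the
index $v$ and put $C=X\cap Y$. Two known results are used.

\begin{lem}[\cite{WS91}]\label{ida}
Suppose the number of accepting runs of a nondeterministic finite automaton on
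a word is not bounded over all words. Then there are states $q\ne q'$, each on
some accepting run, and a word that labels paths from $q$ to $q$, from $q$ to
$q'$, and from $q'$ to $q'$.\hfill\QED
\end{lem}

\begin{lem}[\cite{LPW91}]\label{lpw}
Every finite semigroup is a homomorphic image of a finite semigroup in which
$ab=a$ implies $b^2=b$.\hfill\QED
\end{lem}

Let $Q$ be the state set of the minimal complete deterministic automaton of
$N$, with initial state $q_0$. We say that $N$ {\em commutes at $v$\/} if
$q\cdot ab=q\cdot ba$ for all $q\in Q$, $a\in X\setminus C$ and
$b\in Y\setminus C$. If this fails, then by minimality such a swap takes some
string of $N$ out of $N$. This gives a conflict $(x,x)$, so there is no
labeling. Until Theorem~\ref{main} we assume that $N$ commutes at $v$.

The state $q\cdot s$ then depends only on $q$, $x=P_X(s)$ and $y=P_Y(s)$. We
denote it by $q\cdot(x,y)$. Let $\row(x)$ be the set of $y\in Y^*$ aligned with
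$x$ for which $q_0\cdot(x,y)$ is accepting. Thus $x\in D$ if and only if
$\row(x)\neq\emptyset$. For aligned $x,x'\in D$, we have $(x,x')\in R$ if and
only if $\row(x')\not\subseteq\row(x)$.

For aligned $x,x'\in X^*$, let $\mu(x,x')$ be the relation on $Q^3$ that
relates $(q_1,q_2,q_3)$ to all triples
\[
  \bigl(q_1\cdot(x',y),\ q_2\cdot(x,y),\ q_3\cdot(x,y')\bigr)
\]
with $y,y'\in Y^*$ aligned with $x$. We concatenate aligned pairs
componentwise. A string aligned with $x_1x_2$ splits into strings aligned with
$x_1$ and $x_2$, so $\mu$ maps concatenation to composition of relations. Call
a triple {\em final\/} if exactly its first and third states are accepting.
Then $(x,x')\in R$ if and only if $\mu(x,x')$ relates $(q_0,q_0,q_0)$ to a
final triple.

\begin{definition}[Obstructions]
Let $\alpha\in X^*$, let $\beta,\gamma,\theta,\delta,\zeta\in X^*$ be aligned
with each other, and let $\eta,\eta'\in X^*$ be aligned with each other. Put
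$\xi_j=\alpha\beta^j\gamma$ and
\begin{align*}
 \Pi(j,k,l)&=(\xi_j\,\theta\delta^k\zeta\,\delta^l\eta,\ \
              \xi_{j+k+2}\,\delta^l\eta')\\
 &=(\alpha,\alpha)(\beta,\beta)^j(\gamma,\beta)(\theta,\beta)\\
 &\qquad(\delta,\beta)^k(\zeta,\gamma)(\delta,\delta)^l(\eta,\eta').
\end{align*}
These strings form an {\em obstruction\/} of type I, II or III, respectively,
if for all $j,k,l\ge2$,
\begin{enumerate}
\item[I.] $\theta=\zeta=\delta$, $\eta=\eta'$, and
  $\Pi(j,k,l)\in R\cup R^{-1}$;
\item[II.] $\eta'$ is uncontrollable and $\Pi(j,k,0)\in R^{-1}$;
\item[III.] $\theta\delta\zeta\eta$ is uncontrollable and $\Pi(j,k,0)\in R$.
\end{enumerate}
\end{definition}

In type I, the group has arbitrarily many different histories over one
coordinator string. In types II and III, allowing the history $\xi_j$ differs
from allowing the longer history $\xi_{j+k+2}$, although both may be
represented by the same state.

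\begin{lem}\label{necess}
If there is an obstruction, there is no labeling.
\end{lem}
\begin{proof}
Let $\kappa$ be a labeling and $m\ge1$. We exhibit $m$ different labels. Let
$j<j'$ range over $\{4,8,\dots,4m\}$, and put $k=j'-j-2\ge2$.

In type I, any two of the $m$ strings $\xi_j\delta^{4m+2-j}\eta$ form a pair
$\Pi(j,k,4m+2-j')$. By (L2), their labels differ.

In types II and III, the strings $\xi_j$ belong to the prefix-closed language
$D$. Put $x=\xi_j\theta\delta^k\zeta\eta$ and $x'=\xi_{j'}\eta'$, and suppose
that $\kappa(\xi_j)=\kappa(\xi_{j'})$. In type II, $x'\sqsubseteq\xi_{j'}$ and
$\xi_j\sqsubseteq x$, so $\kappa(x')\subseteq\kappa(x)$, although
$(x',x)\in R$. In type III, $x\sqsubseteq\xi_j$ and $\xi_{j'}\sqsubseteq x'$, so
$\kappa(x)\subseteq\kappa(x')$, although $(x,x')\in R$. Both contradict (L2).
Thus the $m$ labels $\kappa(\xi_j)$ differ.
\end{proof}

The converse is proved in two steps.

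\begin{lem}\label{morph}
If there is no obstruction of type I, then there is a morphism $g$ from $X^*$
to a finite monoid such that membership of an aligned pair $(x,x')$ in $R$
depends only on $(g(x),g(x'))$.
\end{lem}
\begin{proof}
For each transformation of $Q$ induced by a string over $X\setminus C$, fix
one string that induces it. Write $x=z_0c_1z_1\cdots c_kz_k$ with $c_j\in C$
and $z_j\in(X\setminus C)^*$. Replacing each $z_j$ by the corresponding fixed
string does not change $\row(x)$. The result is the {\em normal form\/} of $x$.
We regard it as a word over a finite alphabet of blocks, namely
$[z_0][c_1z_1]\cdots[c_kz_k]$. A finite transducer computes it.

Using $\mu$, a finite automaton that reads two normal forms block by block
recognizes $R$. It follows that $D$, alignment, equality of rows on $D$, and
the lexicographic order are synchronous relations on normal forms. Such
relations are closed under first-order definitions. Hence the set $Z$ of those
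normal forms in $D$ that are lexicographically least with their row is regular.

Take a deterministic automaton for $Z$ whose state records the last block
read. Relabel each block $[cz]$ by $c$, and each initial block by one new
letter. No transitions are merged. The accepting runs of the new automaton on
a word thus correspond to the elements of $Z$ with a given projection to $C$.

Suppose their number is unbounded, and take $q,q'$ from Lemma~\ref{ida}. Let
$\beta,\gamma,\delta$ be the original strings along its three paths. They are
aligned. Let $\alpha$ lead from the initial state to $q$, and let $\eta$ lead
from $q'$ to an accepting state. For each $m$, the strings
$\alpha\beta^j\gamma\delta^{m-j}\eta$, $0\le j\le m$, are aligned elements of
$Z$. They have different runs, so they are different and have different rows.
Any two of them are therefore related by $R\cup R^{-1}$. This is an obstruction
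of type I, a contradiction.

So the number of elements of $Z$ with a given projection is bounded. For
$x\in D$, let $\nu(x)$ be the lexicographic position, among the elements of
$Z$ aligned with $x$, of the one whose row is $\row(x)$. Put $\nu(x)=0$ for
$x\notin D$. Let $T(x)$ be the set of pairs $(\nu(x_1),\nu(x_2))$, where
$(x_1,x_2)\in R$ and $x_1$ is aligned with $x$. Both maps take finitely many
values, and each value is first-order definable on normal forms. So both maps
are regular. An aligned pair $(x,x')$ is in $R$ if and only if
$(\nu(x),\nu(x'))\in T(x)$. Take for $g$ any morphism to a finite monoid that
determines $\nu$ and $T$.
\end{proof}

\begin{lem}\label{suff}
If there is no obstruction, there is a regular labeling.
\end{lem}
\begin{proof}
Let $g:X^*\to S$ be given by Lemma~\ref{morph}. After refining it, we may
assume that $g(x)$ also determines whether $x$ is uncontrollable. For
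$w\in C^*$ put
\[
  h(w)=\{g(x)\mid x\in X^*,\ P_C(x)=w\}.
\]
Then $h(ww')=h(w)h(w')$ in the semigroup of subsets of $S$. Apply
Lemma~\ref{lpw} to this semigroup, and lift $h$, letter by letter, to a
morphism $\lambda$ from $C^+$ to the semigroup obtained. Let $\lambda(\eps)$
be a new value. If $\lambda(we)=\lambda(w)$, then either $e=\eps$ or
$\lambda(e)$ is idempotent. In both cases
\begin{equation}\label{stab}
  h(w)h(e)=h(w)\quad\text{and}\quad h(e)h(e)=h(e).
\end{equation}

We use the following consequence of~(\ref{stab}).

$(*)$ For each $a\in h(w)$ there are $\alpha,\beta,\gamma\in X^*$, with
projections $w,e,e$ to $C$, such that $g(\alpha\beta^j\gamma)=a$ for all
$j\ge0$.

Indeed, write $a=a_0b_1\cdots b_{|S|+1}$ with $a_0\in h(w)$ and all
$b_i\in h(e)$. There are $0\le i<i'\le|S|$ with
$a_0b_1\cdots b_i=a_0b_1\cdots b_{i'}$. The elements $a_0b_1\cdots b_i$,
$b_{i+1}\cdots b_{i'}$ and $b_{i'+1}\cdots b_{|S|+1}$ lie in $h(w)$, $h(e)$ and
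$h(e)$. Choose $\alpha,\beta,\gamma$ with these images and the required
projections.

Now define the regular map
\[
  \kappa(x)=\{(g(p),\lambda(P_C(p)))\mid p\text{ is a prefix of }x^\circ\}.
\]
It satisfies (L1). Suppose (L2) fails, that is, $(x,x')\in R$ and
$\kappa(x)\subseteq\kappa(x')$. Put $p=x^\circ$. Then $x'$ has a prefix $p'$
with $g(p')=g(p)$ and $\lambda(P_C(p'))=\lambda(P_C(p))$.

Since $x$ and $x'$ are aligned, $P_C(p)$ and $P_C(p')$ are prefixes of the
same string. Denote the shorter by $w$ and the longer by $we$. Then
(\ref{stab}) holds. The strings $x$ and $x'$ are, in some order,
\[
  p_1f\eta\quad\text{and}\quad p_2\eta',
\]
where $p_1,p_2$ are $p,p'$ in the same order, the projections of $p_1,f,p_2$ to
$C$ are $w,e,we$, and $\eta,\eta'$ are aligned.

Apply $(*)$ to $g(p_1)=g(p_2)\in h(w)$ to obtain $\alpha,\beta,\gamma$. Since
(\ref{stab}) also holds with $e$ in place of $w$, we can apply $(*)$ to
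$g(f)\in h(e)$. This gives $\theta,\delta,\zeta$, each with projection $e$,
such that $g(\theta\delta^k\zeta)=g(f)$ for all $k$. Every pair $\Pi(j,k,0)$ is
then aligned and has the same images under $g$ as $(p_1f\eta,\,p_2\eta')$.

If $x$ is the second string, then $p_2=x^\circ$, so $\eta'$ is uncontrollable.
Lemma~\ref{morph} gives $\Pi(j,k,0)\in R^{-1}$, an obstruction of type II. If
$x$ is the first string, then $p_1=x^\circ$, so $f\eta$ is uncontrollable. By
the choice of $g$, so is $\theta\delta\zeta\eta$. Lemma~\ref{morph} gives
$\Pi(j,k,0)\in R$, an obstruction of type III. Both are excluded, so (L2)
holds.
\end{proof}

The semigroups in this proof may be very large, but the test does not
construct them.

\begin{lem}\label{test}
The existence of an obstruction is decidable in time polynomial in $|Q|$ and
$|A|$.
\end{lem}
\begin{proof}
Choose $\pi\ge1$ such that the $\pi$-th power of every relation on $Q^3$ is
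idempotent. In a given obstruction, replace $\beta,\gamma,\theta,\delta,\zeta$
by
\[
  \beta^\pi,\quad\beta^{\pi-1}\gamma,\quad\theta\delta^{\pi-1},\quad
  \delta^\pi,\quad\delta^{\pi-1}\zeta.
\]
The new pair $\Pi(j,k,l)$ is the old pair
$\Pi(\pi j+\pi-1,\,\pi k+2\pi-2,\,\pi l)$. We thus have an obstruction of the
same type in which $\mu$ is idempotent on $(\beta,\beta)$, $(\delta,\beta)$,
$(\beta,\delta)$ and $(\delta,\delta)$. In type I it follows that the pairs
are all in $R$ or all in $R^{-1}$. We describe the test for $R$. The test for
$R^{-1}$ exchanges the components of every pair.

Let $E$ be an idempotent relation on a finite set, and let $(\bq,\bq')\in E$.
There are arbitrarily long $E$-paths from $\bq$ to $\bq'$, and a long one
repeats an inner vertex $\bq''$. Hence $(\bq,\bq'')$, $(\bq'',\bq'')$ and
$(\bq'',\bq')$ all lie in $E$.

Consequently, there is a sequence of triples that leads from $(q_0,q_0,q_0)$ to
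a final triple along the factors of $\Pi(2,2,2)$, and in which the triple
between the two copies of each iterated factor has a loop on that factor. For
types II and III, use $\Pi(2,2,0)$ instead. Conversely, such a sequence shows
that the pairs are in $R$ for all exponents at least two.

For each type, enumerate the polynomially many sequences of triples. Each
sequence imposes at most 14 requirements of the form
$(\bq,\bq')\in\mu(\varphi,\varphi')$, where $\varphi,\varphi'$ are unknown
strings from one of the classes $\{\alpha\}$,
$\{\beta,\gamma,\theta,\delta,\zeta\}$, $\{\eta,\eta'\}$. In type I, the unknowns
required to be equal are identified.

The three classes can be solved independently. If a class occurs in $d$
requirements, consider the graph on $Q^{3d}$ with three kinds of edges.
\begin{enumerate}
\item An event of $C$ is appended to all unknowns of the class and is applied
to all coordinates.
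\item An event of $X\setminus C$ is appended to one unknown and is applied to
the coordinates that read this unknown.
\item An event of $Y\setminus C$ is applied either to the first two coordinates
or to the third coordinate of one requirement.
\end{enumerate}
Omit the edges that append a controllable event to an unknown required to be
uncontrollable. By commutation and the definition of $\mu$, the requirements
can be met if and only if the tuple of their targets is reachable from the
tuple of their sources. The graph has polynomial size.
\end{proof}

\begin{theorem}\label{main}
Let $K\subseteq L$ be prefix-closed languages given by generators, let the
alphabets form a hierarchy, and let $L$ be locally consistent. The following
are equivalent.
\begin{enumerate}
\item There is a finite cover.
\item There is a finite cover by finite-state solutions.
\item At every proper group, $N$ commutes and there is no obstruction.
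\end{enumerate}
These conditions are decidable in time polynomial in $n$, $|A|$ and the sizes
of the generators. If they hold, a cover as in 2) can be computed.
\end{theorem}
\begin{proof}
Clearly 2) implies 1). If 1) holds, every proper group has a labeling by
Theorem~\ref{exist}. This forces commutation and, by Lemma~\ref{necess},
excludes obstructions. If 3) holds, Lemma~\ref{suff} and Theorem~\ref{exist}
give 2).

To test 3), compute the minimal automaton of $N$. For each of the fewer than
$2n$ proper groups, check commutation and apply Lemma~\ref{test}. If the test
succeeds, a cover can be found by enumeration, since it is decidable whether
given regular languages $M_i^j$ form one.
\end{proof}

The polynomial bound concerns the decision, not the size of the cover. For
$A_u=\emptyset$ no assumption on the plant remains. The theorem then decides
whether a regular prefix-closed language is a finite union of prefix-closed
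products over the hierarchy.

Let $r(\ell)$ be the least number of solutions whose union contains all
strings of $N$ of length at most $\ell$. Put $r(\ell)=\infty$ if there are no
such solutions.

\begin{corollary}\label{gap}
Under the assumptions of Theorem~\ref{main}, either a finite cover exists or
$r(\ell)\ge\log_2\ell-O(1)$, with a constant depending on the instance.
\end{corollary}
\begin{proof}
Suppose there is no finite cover. If $N$ does not commute at some group, then
a witness of a conflict $(x,x)$ lies in no solution, and $r(\ell)$ is
eventually infinite.

Otherwise some group has an obstruction. Given $r$ solutions that cover the
strings of length at most $\ell$, define $\kappa$ by~(\ref{kappa}). It satisfies
(L1), and it satisfies (L2) for conflicts with a witness of length at most
$\ell$. The conflicts used in Lemma~\ref{necess} to produce $m$ labels have
length $O(m)$. They have witnesses of length $O(m)$, because each factor of $y$
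over $Y\setminus C$ can be shortened to at most $|Q|^2$ events without changing
its effect on a given pair of states. Hence $2^r\ge m$ for some
$m=\Omega(\ell)$.
\end{proof}

\section{Decentralized supervisory control beyond the top-down
approach}\label{sec:beyond}
The approach of~\cite{KM14} has two ingredients, nested groups and the
over-approximation of the plant. We show that the problem becomes undecidable
if either is dropped. Both proofs use the colorability of a relation on
strings. Its connection with finite unions of products appears
in~\cite{BFM23}. For rational relations we refer to~\cite{Ber79}.

\subsection{Overlapping groups}
\begin{lem}\label{tm}
From a deterministic Turing machine one can compute a rational relation
$U\subseteq\Delta^+\times\Delta^+$, with no pair $(x,x)$, such that the
following hold.
\begin{enumerate}
\item If the machine halts on the empty input, there is a map $\chi$ on
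$\Delta^+$ with finitely many values such that $\chi(x)\ne\chi(y)$ for all
$(x,y)\in U$.
\item Otherwise there are arbitrarily large sets of strings in which
$(x,y)\in U$ for all distinct members $x,y$.
\end{enumerate}
\end{lem}
\begin{proof}
Encode configurations as usual, so that the successor map $e\mapsto\hat e$ is a
rational partial function. Let $c_0,c_1,\dots$ be the computation on the empty
input. Let $U$ consist of the pairs
\[
 (e_0d_0\,e_1d_1\cdots e_kd_k,\ \ c_0d_0'\,\hat e_0d_1'\cdots\hat e_{k-1}d_k'),
\]
where the $e_j$ are configurations, each $d_j$ and $d_j'$ is one of two new
separators, and $d_j\ne d_j'$ for some $j$. This relation is rational and
contains no pair $(x,x)$.

If the machine does not halt, the $2^{k+1}$ strings $c_0d_0\cdots c_kd_k$ are
pairwise related. Suppose it halts in $c_m$. Let $H$ be the length of
$c_0d_0\cdots c_md_m$, and let $\chi(x)$ be $x$ truncated to at most $H$
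letters. If the two strings of a pair in $U$ had the same value, induction
would give $e_j=c_j$ and $d_j=d_j'$ for all $j\le\min(k,m)$. As $c_m$ has no
successor, $k\le m$. Then all separators agree, a contradiction.
\end{proof}

For $i=1,2$, let $C_i$ consist of a copy of $\Delta$ and an end marker $\#_i$,
with $C_1\cap C_2=\emptyset$. By Nivat's theorem~\cite{Ber79}, a rational
relation is the set of pairs of projections of a regular language over the two
copies of $\Delta$. Take such languages for the identity on $\Delta^+$ and for
$U$, and append $\#_1\#_2$ to each of their strings. This gives disjoint
regular sets of {\em blocks}, $W_0$ and $W_1$, respectively. We write $w_{x,y}$
for a block that represents the pair $(x,y)$.

\begin{theorem}\label{undec}
Let $\mathcal D$ be a family of subsets of $\{1,\dots,n\}$ that contains all
singletons and is not laminar. Then Problem~\ref{prob} is undecidable for
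instances whose domains belong to $\mathcal D$, even if $A_u=\emptyset$ and
$L=\|_iP_i(L)$.
\end{theorem}
\begin{proof}
After renumbering, there are $v_1,v_2\in\mathcal D$ with
$1\in v_1\setminus v_2$, $2\in v_2\setminus v_1$ and $3\in v_1\cap v_2$. For
$i=1,2$, give the events of $C_i$ the domain $v_i$, and add an event $f_i$ with
domain $\{i\}$. Put
\[
  L_i=C_i^*\cup C_i^*\#_if_i\quad(i=1,2),\qquad L_3=\overline{W_1^*W_0},
\]
and $L=L_1\|L_2\|L_3$. Then $L=\|_iP_i(L)$.

Let $s\in L$ contain both $f_1$ and $f_2$. Then $s$ has no proper extension in
$L$. Its projections to $C_1$ and $C_2$ end with their markers, and both
components of every block are nonempty. Hence $P_3(s)$ is a nonempty sequence
of complete blocks. Obtain $K$ from $L$ by removing those strings $s$ with both
$f_1$ and $f_2$ for which $P_3(s)\in W_1^+$. Then $K$ is regular and
prefix-closed, and $N=K$.

Suppose the machine halts. Take one solution that disables only $f_1$, and one
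that disables only $f_2$. For each value of $\chi$, take a further solution in
which supervisor $i=1,2$ enables $f_i$ only if its component of the last block
has this value. No other event is disabled. By Lemma~\ref{tm}, these languages
are contained in $K$. They cover $K$, because a string of $K$ with both $f_1$
and $f_2$ has a last block of the form $w_{x,x}$.

Suppose the machine does not halt, and let $M^1,\dots,M^r$ be a cover. For
$\sigma\in W_1^*$, put $J(\sigma)=\{j\mid\sigma\in M^j\}$, and choose $\sigma$
with $J(\sigma)$ of least size. Solutions are prefix-closed, so
$J(\sigma w)=J(\sigma)$ for all $w\in W_1$. Take $r+1$ strings that are pairwise
related by $U$. For two of them, $x\neq y$, the strings
\[
  \sigma w_{x,x}f_1f_2\quad\text{and}\quad\sigma w_{y,y}f_1f_2
\]
of $K$ lie in the same $M^j$. Then $j\in J(\sigma)$, so $\sigma w_{x,y}\in M^j$.

Consider $t=\sigma w_{x,y}f_1f_2$. It agrees with the first displayed string
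under $P_1$, with the second under $P_2$, and with $\sigma w_{x,y}$ under every
other $P_i$. Hence $t\in M^j$, although $t\notin K$. This is a contradiction.
So a finite cover exists if and only if the machine halts.
\end{proof}

The language $K$ in this proof is always a union of three products of regular
languages. They are given by the conditions that $f_1$ is absent, that $f_2$ is
absent, and that $P_3(s)\notin W_1^+$. The undecidability is thus caused by the
requirement that the factors be prefix-closed. It appears already for three
supervisors in a line.

\subsection{Plants without over-approximation}
A solution must be safe in the product $\|_iP_i(L)$. One may instead require
safety only in the plant $L$ itself.

\begin{theorem}\label{undec2}
For regular prefix-closed $K\subseteq L$, it is undecidable whether $K$ is a
finite union of closed-loop languages $L\cap(M_1\|M_2)$ with prefix-closed
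$M_i\subseteq B_i^*$. This holds even if $A_u=\emptyset$ and
$B_1\cap B_2=\emptyset$.
\end{theorem}
\begin{proof}
Let $B_1=C_1\cup\{f\}$, $B_2=C_2$, $L=\overline{(W_0\cup W_1)f}$ and
$K=L\setminus W_1f$. If the machine halts, take one closed loop that disables
only $f$. For each value of $\chi$, take another in which supervisor $i$
enables $\#_i$ only after a string with this value. The union of these closed
loops is $K$.

If the machine does not halt, then among finitely many closed loops that cover
$K$, one contains both $w_{x,x}f$ and $w_{y,y}f$ for some $(x,y)\in U$. It then
contains $w_{x,y}f\in L\setminus K$.
\end{proof}

\subsection{Example}
Let $B_1=\{a,c,d\}$ and $B_2=\{b,c,d\}$, so that $c$ and $d$ are the coordinator
events. All events are controllable unless stated otherwise.

The language $K=L=\{a,c\}^*\cup\{b,c\}^*$ is not a product. To make it
conditionally decomposable, every occurrence of $a$ or every occurrence of $b$
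has to be communicated. Without this communication, it is covered by the two
solutions that disable $b$ and $a$, respectively.

The language $K=L=\overline{(ac)^*b}$ is the union of the two products
$\overline{(ac)^*}\,\|\,c^*$ and $(ac)^*\|\,c^*b$. Still, it has no finite cover.
A solution that contains $(ac)^jb$ and $(ac)^kb$, with $j<k$, has
$(ac)^ja\in M_1$ and $c^jb\in M_2$. It therefore contains $(ac)^jab\notin K$. The
group $\{1\}$ has the type II obstruction $\alpha=a$,
$\beta=\gamma=\theta=\delta=ca$, $\zeta=c$, $\eta=\eta'=\eps$.

The language $K=L=\overline{(ac)^*\{db,ad\}}$ is covered by the two solutions
$\overline{(ac)^*db}$ and $\overline{(ac)^*ad}$. Now make $d$ uncontrollable.
The plant is locally consistent and $N$ is unchanged. However, a solution that
contains $(ac)^jdb$ and $(ac)^kdb$, with $j<k$, now has $(ac)^jad\in M_1$. It
therefore contains $(ac)^jadb\notin K$, and there is no finite cover.

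Finally, let $L$ consist of the strings over $\{a,b,c\}$ with at most one $a$ and
at most one $b$. Let $K$ forbid the factors $ab$ and $ba$. The strings
$c^jac^{m-j}$, $0\le j\le m$, are pairwise in conflict, so there is no finite
cover. Fix a binary position and a bit. Let supervisor~1 enable $a$ only if the
number of past events $c$ has this bit in this position, and let supervisor~2
enable $b$ only if it has the other bit. These solutions give
$r(\ell)\le2\lceil\log_2(\ell+1)\rceil$ for $\ell\ge1$. The order of growth in
Corollary~\ref{gap} is therefore attained.\hfill$\triangleleft$

\section{Concluding remarks}
For a locally consistent plant and a top-down hierarchy, one can decide in
polynomial time whether finitely many locally computed solutions recover the
centralized optimum. The question becomes undecidable if groups may overlap, or
if safety is required only in the original plant. Local consistency was used
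only to assemble a cover from the labelings of the groups, so an obstruction
rules out a finite cover for every plant. We leave open whether the problem is
decidable for hierarchies without local consistency, and how large a smallest
cover can be.

\end{document}
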